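# Minimax Estimation for Partially Linear Models with a Few Unknown Confounding Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate a coefficient in a partially linear model, it is enough to adjust for those principal components of the nuisance covariates that are related both to the covariate of interest and to the response. When the dimension $q$ exceeds the sample size $n$, these components generally cannot be estimated. We determine the minimax rate for the coefficient when at most $s$ components confound, $s$ is fixed, and the covariance matrix is unknown. We assume eigenvalues bounded away from zero and infinity, bounded fourth moments, Hölder continuous nonparametric parts, and that at least a fraction $\rho$ of the variance of the covariate of interest is left unexplained. Neither regression need be sparse. For all but finitely many $\rho$, the rate is $\min\{1,n^{-1/2}(1+q/n)^{D/2}\}$, where the integer $D\in[2s,4s]$ is determined by a quadrature problem. Thus root-$n$ estimation is possible whenever $q=O(n)$, and uniformly consistent estimation is possible exactly when $q=o(n^{1+1/D})$. For $\rho$ below an explicit threshold, $D=4s$. In that case the exponent becomes $\min(K+s,4s)$ if at most $K\ge s$ components are correlated with the covariate of interest. The optimal diameter of confidence sets is also obtained.

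## 1. Introduction

Suppose that $n$ independent copies of $(Y,X,Z,U)$ are observed from the partially linear model

$$Y=\beta^TX+\gamma^TZ+f(U)+\varepsilon,\qquad E(\varepsilon\mid X,Z,U)=0. \tag{1}$$

Here $X$ has a fixed dimension $p$, the dimension $q$ of $Z$ is arbitrary, and $U\in[0,1]$. The parameter of interest is $\beta$.

Zeng et al. [1] proposed to remove the bias caused by omitting $Z$ in two stages. For normal covariates, they first retain the principal components of $Z$ that are correlated with $(X,U)$. They then select those among them that also affect $Y$. We call the components that survive both stages *confounding*. Only their number $s$ is assumed small, so the regressions of $X$ and of $Y$ on $Z$ may both be dense, even in principal coordinates.

That procedure needs the principal directions to be known or consistently estimable. When $q$ is comparable with $n$ and the eigenvalues are bounded, sample eigenvectors are inconsistent [2]. This leaves open whether a small number of confounding components is of any use when the components cannot be found.

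We show that it is, and we determine by how much. Under conditions (C1)–(C3) below, for fixed $s$ and when $Z$ is allowed to explain enough of $X$, the minimax error for $\beta$ is of order

$$\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac qn\Big)^{2s}\Big\}. \tag{2}$$

The parametric rate therefore holds at every fixed ratio $q/n$, and consistency is lost at $q\asymp n^{1+1/(4s)}$. If $Z$ can explain only a little of $X$, the power $2s$ falls to $s$. Theorem 1 covers the intermediate cases as well. The estimator uses no eigenvectors.

The closest results concern models without this structure. Kong and Valiant [3] estimated the residual variance with $n=o(q)$ observations by polynomial approximation, and gave lower bounds on the sample size needed for a fixed accuracy. Moment methods for the proportional regime were developed by Chen et al. [4] and Hong et al. [5]. Lu [6] found the minimax rate for a coefficient of a dense linear model with unknown covariance when $q/n$ stays in a compact subset of $(1,\infty)$. That rate is slower than $n^{-1/2}$ by a power of $n$, so some structure is needed for (2).

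Known routes to root-$n$ inference include sparsity of a regression in known coordinates [7, 8] and factors that can be recovered by principal component analysis [9]. Li and Sur [10] debiased principal component regression for rotationally invariant designs, allowing the signal to align with a few *sample* eigenvectors. None of these assumptions is made here.

Several of our tools are borrowed. The moment estimators are of the type used in [3], and $f$ is removed by differencing, as in Yatchew [11]. The link between relevant eigenvectors and powers of the covariance matrix underlies Helland's model for partial least squares [12]. Moment fitting and Gauss quadrature were used for mixtures by Wu and Yang [13], and Fourier analysis of large Wishart matrices by Chételat and Wells [14].

Section 2 defines the estimator and states the results. Section 3 works out the case of one confounding component, and Section 4 discusses the scope of the results. Conditions and proofs are in the appendix.

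## 2. An Optimal Estimator for the Parameter of Interest

A superscript $\circ$ means that the conditional mean given $U$ has been subtracted. Put

$$\Sigma=E(Z^\circ Z^{\circ T}),\qquad \Pi=\Sigma^{-1}E(Z^\circ X^{\circ T}),\qquad v=X^\circ-\Pi^TZ^\circ .$$

Conditions (C1)–(C3) involve three constants. The constant $L$ bounds fourth moments and a Hölder seminorm. The eigenvalues of $\Sigma$ lie in $[1,\kappa]$. The residual $v$ retains at least a fraction $\rho$ of the variance of $X^\circ$.

Let $\tau_1,\dots,\tau_q$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_j$, and define

$$M_0=\{j:\Pi^T\tau_j\ne0\},\qquad M_*=\{j\in M_0:\gamma^T\tau_j\neq0\}.$$

These are the two sets of [1] when $(X,Z)$ is normal and independent of $U$. Let $\mathcal P(s,K)$ be the class of distributions satisfying (1) and (C1)–(C3) for which some eigenbasis has $|M_*|\le s$ and $|M_0|\le K$. We write $\mathcal P(s)$ when $M_0$ is unrestricted.

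Throughout, $s\ge1$, $n\ge 8s+2$, $q\ge1$, and

$$r_k=n^{-1/2}(1+q/n)^{k/2}.$$

Positive constants $c,C$ depend only on $(p,s,\kappa,\rho,L)$ and, where relevant, on the confidence level.

### 2.1. Adjustment by Spectral Moments

Let $\delta_t$ be the unit mass at $t$. Define the matrix-valued and vector-valued measures

$$\mu_X=E(vv^T)\,\delta_0+\sum_{j\in M_0}\lambda_j\Pi^T\tau_j\tau_j^T\Pi\,\delta_{\lambda_j},\qquad 
\nu=\sum_{j\in M_*}\lambda_j\Pi^T\tau_j\tau_j^T\gamma\,\delta_{\lambda_j}.$$

Put $(A_0,B_0)=E\{X^\circ(X^{\circ T},Y^\circ)\}$ and, for $k\ge1$,

$$(A_k,B_k)=E(X^\circ Z^{\circ T})\,\Sigma^{k-1}\,E\{Z^\circ(X^{\circ T},Y^\circ)\}.$$

Substituting $Y^\circ=\beta^TX^\circ+\gamma^TZ^\circ+\varepsilon$ gives

$$A_k=\int t^k\,d\mu_X,\qquad B_k=A_k\beta+\int t^k\,d\nu,\qquad k\ge0. \tag{3}$$

The equation for $k=0$ describes the bias of the submodel without $Z$. In the whole system, the bias terms are the moments of a measure with at most $s$ atoms. No unknown direction remains.

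### 2.2. Fitting the Adjusted Model

Let $V=(X^T,Y,Z^T)^T$. Order the observations by $U$, breaking ties by index, and form

$$\widetilde V_i=(x_i^T,y_i,z_i^T)^T=\frac{V_{(2i)}-V_{(2i-1)}}{\sqrt2},\qquad i\le N=\lfloor n/2\rfloor .$$

Let $(\widehat A_k,\widehat B_k)$ be the average, over all tuples $(i_0,\dots,i_k)$ of distinct indices, of

$$x_{i_0}\Big(\prod_{l=1}^k z_{i_{l-1}}^Tz_{i_l}\Big)(x_{i_k}^T,y_{i_k}). \tag{4}$$

For $0\le j\le s$, define

$$Q_j(b)=\inf_{\chi}\ \max_{0\le k\le4s}\ r_k^{-1}\Big\|\widehat B_k-\widehat A_kb-\int t^k\,d\chi\Big\|, \tag{5}$$

where $\chi$ ranges over the $\mathbb R^p$-valued measures supported on at most $j$ points of $[1,\kappa]$. Our estimator $\widehat\beta$ is a measurable minimizer of the continuous function $Q_s$ over the ball $\mathcal B=\{b:\|b\|\le L^{1/4}\rho^{-1/2}\}$, which contains $\beta$.

### 2.3. Minimax Property of the Point Estimator

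Write $\mu\equiv_k\chi$ if two measures have the same moments of orders $0,\dots,k$. Suppose that two different values of $\beta$ solve (3) through order $k$. Subtracting the two systems shows that a positive measure with an atom at zero has a quadrature rule, exact to degree $k$, with at most $2s$ nodes in $[1,\kappa]$. This suggests defining, for $m\ge1$,

$$\rho_{m,k}=\sup\{\mu(\{0\}):\mu\equiv_k\chi\},\qquad D(m)=\min\{k:\rho_{m,k}<\rho\}. \tag{6}$$

The supremum is over probability measures $\mu$ on $\{0\}\cup[1,\kappa]$ and signed measures $\chi$ supported on at most $m$ points of $[1,\kappa]$.

Let $T_k$ be the Chebyshev polynomial of the first kind, and put

$$\rho_k^*=\frac{2}{1+T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.$$

Lemma 7 shows that

$$1=\rho_{m,m-1}>\rho_{m,m}\ge\dots\ge\rho_{m,2m-1}=\rho^*_{2m-1}>\rho_{m,2m}=0. \tag{7}$$

In particular, $m\le D(m)\le2m$.

**Theorem 1.** *Let $D=D(2s)$. Then*

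$$\sup_{\mathcal P(s)}E\|\widehat\beta-\beta\|\le C\min(1,r_D).$$

*If $\rho$ is not one of the values $\rho_{2s,2s},\dots,\rho_{2s,4s-1}$, then every estimator $\widetilde\beta$ satisfies*

$$\sup_{\mathcal P(s)}E\|\widetilde\beta-\beta\|\ge c\min(1,r_D).$$

*In particular, the minimax rate is $\min(1,r_{4s})$ for $\rho<\rho^*_{4s-1}$, and $\min(1,r_{2s})$ for $\rho>\rho_{2s,2s}$.*

*Remark 2.* For fixed $s$, $\rho^*_{4s-1}\to1$ as $\kappa\to\infty$. So (2) holds for any given $\rho$ once $\kappa$ is large enough. The lower bound uses only normal $(X,Y,Z)$, $f=0$, and matrices $\Sigma$ that differ from the identity by a matrix of bounded rank. It persists if the eigenvalues are disclosed to the statistician. By an arbitrarily small perturbation, it also persists if they are required to be distinct.

The next result measures the value of a small first-stage set $M_0$. The estimator does not need to know $K$.

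**Theorem 3.** *Let $K\ge s$ and $D=\min(K+s,4s)$. Then*

$$\sup_{\mathcal P(s,K)}E\|\widehat\beta-\beta\|\le C\min(1,r_D).$$

*If $K=s$ or $\rho<\rho^*_{D-1}$, then the maximal risk of every estimator over $\mathcal P(s,K)$ is at least $c\min(1,r_D)$.*

*Remark 4.* Suppose that $\rho<\rho_{4s-1}^*$. Each additional component that predicts $X$ without confounding multiplies the rate by $(1+q/n)^{1/2}$, until $K=3s$. Beyond that point such components cost nothing, however many there are.

### 2.4. Confidence Sets and the Choice of $s$

Let

$$\mathcal E=\max_{k\le4s}\ \sup_{b\in\mathcal B}\ r_k^{-1}\|(\widehat B_k-B_k)-(\widehat A_k-A_k)b\|.$$

Lemma 9 provides a constant $C_1$ with $E\mathcal E\le C_1$. For $0<\alpha\le1/4$, put

$$\mathcal C=\{b\in\mathcal B:Q_s(b)\le C_1/\alpha\}.$$

As in Cai and Guo [15], we ask how small a confidence set valid for $s$ components can be when there are in fact fewer.

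**Theorem 5.** *Let $0\le s'\le s$ and $D=D(s+s')$. The set $\mathcal C$ covers $\beta$ with probability at least $1-\alpha$ throughout $\mathcal P(s)$, and*

$$\sup_{\mathcal P(s')}E\operatorname{diam}\mathcal C\le C\min(1,r_D).$$

*If $\rho\ne\rho_{s+s',D-1}$, then every confidence set with this coverage over $\mathcal P(s)$ has maximal expected diameter over $\mathcal P(s')$ at least $c\min(1,r_D)$.*

*Remark 6.* Point estimation can adapt to the number of components. Let $\widehat s$ be the least $j\le s$ with $\min_{\mathcal B}Q_j\le C_1/\alpha$, or $s$ if there is none. For $1\le s'\le s$, a minimizer of $Q_{\widehat s}$ over $\mathcal B$ has error at most $Cr_{D(2s')}$ with probability at least $1-\alpha$ throughout $\mathcal P(s')$. For $\rho<\rho^*_{4s-1}$ this is $Cr_{4s'}$, whereas valid confidence sets need diameter of order $\min(1,r_{2s+2s'})$.

## 3. An Example

Take $p=s=1$ and $\kappa=9$. The number $1-\rho$ is the largest squared multiple correlation allowed between $X^\circ$ and $Z^\circ$. Lemma 7 gives $\rho_{2,2}=16/25$ and $\rho_{2,3}=32/81$, and Theorem 1 gives Table 1.

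Table 1: Minimax rates (truncated at 1) with one confounding component.

| Bound on the squared correlation | Rate | Consistency holds exactly when |
|---|---|---|
| $1-\rho<9/25$ | $n^{-1/2}(1+q/n)$ | $q=o(n^{3/2})$ |
| $9/25<1-\rho<49/81$ | $n^{-1/2}(1+q/n)^{3/2}$ | $q=o(n^{4/3})$ |
| $1-\rho>49/81$ | $n^{-1/2}(1+q/n)^{2}$ | $q=o(n^{5/4})$ |

Thus the strength of the correlation changes the exponent, and it does so in jumps. When $1-\rho>49/81$, Theorem 3 gives the same three rates for $K=1$, $K=2$ and $K\ge3$, respectively.

## 4. Some Remarks

The upper bounds allow binary $X$, heteroscedastic errors, and a nonlinear dependence of $X$ on $Z$. The confounding components need not be the leading ones, and no gap between eigenvalues is required.

Exact sparsity can be relaxed. Suppose that $\nu$ is within total variation $\eta$ of a measure supported on $s$ points of $[1,\kappa]$. In (5), drop the weights and take the maximum over $k\le D(2s)$. The remainder changes each moment by at most $C\eta$, so the proof of Theorem 1 gives risk at most $C(r_{D(2s)}+\eta)$.

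We have kept $s$ fixed and have not optimized the constants. We do not obtain a limiting distribution or study the numerical minimization of (5). Diverging eigenvalues and the nonlinear independent component model of [1] are not covered.

## Appendix

## A. Conditions and Proofs

### A.1. Regularity Conditions (C1)–(C3)

Fix $\kappa>1$, $0<\rho<1$ and $L\ge108\kappa^2$.

(C1) $\|E(V\mid U=u)-E(V\mid U=u')\|\le L|u-u'|^{1/4}$, and $E\{(w^TV^\circ)^4\mid U\}\le L$ for every unit vector $w$.

(C2) $I_q\preceq\Sigma\preceq\kappa I_q$.

(C3) $A_0\succeq I_p$ and $E(vv^T)\succeq\rho A_0$.

Since $E(vY^\circ)=E(vv^T)\beta$, the Cauchy–Schwarz inequality gives $\rho\|\beta\|^2\le\beta^TE(vv^T)\beta\le E(Y^\circ)^2\le L^{1/2}$. Hence $\beta\in\mathcal B$.

### A.2. Auxiliary Lemmas

We use one elementary fact about quadrature. Let $\omega$ be a polynomial of degree $m\le k$ with distinct real zeros. If $\int t^l\omega\,d\mu=0$ for $0\le l\le k-m$, then $\mu\equiv_k\chi$ for a signed measure $\chi$ on these zeros. This follows by division by $\omega$ and Lagrange interpolation of the remainder.

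**Lemma 7.** *The relations (7) hold, and $\rho_{2,2}=(\kappa-1)^2/(\kappa+1)^2$.*

*Proof.* Monotonicity in $k$ is clear. Lagrange extrapolation with $\mu=\delta_0$ gives $\rho_{m,m-1}=1$.

Let $\chi$ be supported in $\{u_1,\dots,u_m\}\subset[1,\kappa]$, and put $\omega(t)=\prod_j(1-t/u_j)$. If $\mu\equiv_{2m}\chi$, then $\mu(\{0\})\le\int\omega^2d\mu=0$. If $\mu\equiv_m\chi$, then $\int\omega\,d\mu=0$, so

$$\mu(\{0\})\le\{1-\mu(\{0\})\}\max_{[1,\kappa]}(-\omega).$$

The maximum is at most $\kappa^m$, so $\rho_{m,m}<1$. For $m=2$ it is at most $(\kappa-1)^2/(4\kappa)$, with equality for nodes $1,\kappa$ at $t=(1+\kappa)/2$. Placing the remaining mass of $\mu$ at this point gives the value of $\rho_{2,2}$.

For $k\ge1$, put $\widetilde T(t)=T_k\{(\kappa+1-2t)/(\kappa-1)\}$. Let $1=t_0<\dots<t_k=\kappa$ satisfy $\widetilde T(t_i)=(-1)^i$, and let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial for these points. Then $\ell_i$ has sign $(-1)^i$, $\sum\ell_i=1$, and $\sum|\ell_i|=\widetilde T(0)$. Therefore

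$$\delta_0+\sum_{i\text{ odd}}|\ell_i|\delta_{t_i}\ \equiv_k\ \sum_{i\text{ even}}\ell_i\delta_{t_i}, \tag{A.1}$$

and both sides have mass $1/\rho_k^*$. Taking $k=2m-1$ gives $\rho_{m,2m-1}\ge\rho^*_{2m-1}$.

Conversely, let $\mu\equiv_{2m-1}\chi$. Integrating the squared Lagrange polynomials for the nodes of $\chi$ shows that $\chi$ is a probability measure. Hence

$$\mu(\{0\})\widetilde T(0)-\{1-\mu(\{0\})\}\le\int\widetilde T\,d\mu=\int\widetilde T\,d\chi\le1,$$

which is the reverse inequality. ∎

The next bound must hold even when the nodes of $\chi$ merge and its weights diverge.

**Lemma 8.** *Let $D=D(m)$. There is $c>0$ such that, for all $\mu,\chi$ of the types in (6) with $\mu(\{0\})\ge\rho$,*

$$\max_{k\le D}\Big|\int t^k\,d(\mu-\chi)\Big|\ge c .$$

*Proof.* Suppose that the left side tends to zero along a sequence. Pass to a subsequence along which the measures $\mu$ and the $m$ nodes converge. The polynomials $\prod_j(1-t/u_j)$ have bounded coefficients and vanish at the nodes. So the limits $\mu$ and $\omega$ satisfy $\mu(\{0\})\ge\rho$, $\omega(0)=1$, and

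$$\int a\,d\mu=0,\qquad a(t)=\omega(t)(1,t,\dots,t^{D-m})^T. \tag{A.2}$$

We claim that $-a(0)$ is interior to the convex cone generated by $\{a(t):1\le t\le\kappa\}$. Otherwise, separation gives a nonzero polynomial $\pi$ of degree at most $D-m$ with $\omega\pi\ge0$ on $[1,\kappa]$ and $\pi(0)\ge0$. If $\pi(0)=0$, write $\pi=t^l\pi_1$ with $l\ge1$ and $\pi_1(0)\ne0$. Replace $\pi$ by $\pi_1$ if $\pi_1(0)>0$, and by $(t-1/2)\pi_1$ otherwise. We may thus assume that $\pi(0)>0$. But then $\int\omega\pi\,d\mu>0$, contrary to (A.2).

Choose finitely many points of $[1,\kappa]$ whose vectors $a(t)$ span $\mathbb R^{D-m+1}$. Subtracting a small positive multiple of their sum from $-a(0)$ leaves a point of the cone. Hence there is a finitely supported positive measure $\mu_1$ on $[1,\kappa]$ such that $a(0)+\int a\,d\mu_1=0$ and the vectors $a(t)$ at its atoms span the space.

For $\eta>0$, the measure $\mu+\eta(\delta_0+\mu_1)$ satisfies (A.2). Move the zeros of $\omega$ to distinct points of $[1,\kappa]$. If the move is small enough, (A.2) is restored by a small change in the weights of $\mu_1$ that keeps them positive. The resulting measure has an $m$-node rule exact to degree $D$. Normalizing and letting $\eta\to0$ gives $\rho_{m,D}\ge\mu(\{0\})\ge\rho$, contrary to the definition of $D$. ∎

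**Lemma 9.** *Under (C1), $E\mathcal E^2\le C$.*

*Proof.* Put $\Gamma(u)=\operatorname{Cov}(V\mid U=u)$, $\Gamma=E\Gamma(U)$ and $H_i=\widetilde V_i\widetilde V_i^T$. Let $P$ be the projection onto the $Z$ coordinates. The matrix (4) is a block of $H_{i_0}PH_{i_1}\cdots PH_{i_k}$, and $(A_k,B_k)$ is the same block of $\Gamma(P\Gamma)^k$. It suffices to show that each entry has mean squared error at most $Cr_k^2$.

Condition on all the $U_i$, and write $E_U$ for conditional expectation. The $\widetilde V_i$ are then independent, and their projections on unit vectors have bounded fourth moments. So the matrices $\Gamma_i=E_UH_i$ have bounded operator norms. The spacings of the $U_i$ sum to at most one, so $\sum_i\|E_U\widetilde V_i\|^2\le C\sqrt N$. Thus $\overline\Gamma=N^{-1}\sum_i\Gamma_i$ is within $Cn^{-1/2}$ of $n^{-1}\sum_i\Gamma(U_i)$ in operator norm. For every fixed vector $w$, it follows that

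$$E\|(\overline\Gamma-\Gamma)w\|^2\le C\|w\|^2/n .$$

The conditional mean of the averaged product is $\overline\Gamma(P\overline\Gamma)^k+O(1/n)$, since a proportion $O(1/n)$ of all tuples has a repeated index. The identity

$$\overline\Gamma(P\overline\Gamma)^k-\Gamma(P\Gamma)^k=\sum_{l=0}^k(\overline\Gamma P)^{k-l}(\overline\Gamma-\Gamma)(P\Gamma)^l$$

shows that each entry of this conditional mean has mean squared error $O(1/n)$.

For the conditional variance, write $H_i=\Gamma_i+H_i'$ and expand the product. For unit vectors $w,w'$, the Cauchy–Schwarz inequality gives

$$E_U\|H_i'w\|^2\le E_U\{(\widetilde V_i^Tw)^2\|\widetilde V_i\|^2\}\le Cq,\qquad E_U(w'^TH_i'w)^2\le C.$$

Fix $j\ge1$ positions that carry centered factors $H'$. Apply the second bound to the leftmost of them and the first bound successively to the others. Each entry of such a term then has second moment at most $Cq^{j-1}$.

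The terms for two tuples are conditionally uncorrelated unless the same set of indices occupies these $j$ positions. This happens for a proportion $\binom Nj^{-1}\le Cn^{-j}$ of pairs. There are boundedly many choices of positions, so the conditional variance is at most $C\sum_{j=1}^{k+1}q^{j-1}n^{-j}\le Cr_k^2$. ∎

For the lower bounds we take $p=1$, $f=0$, and $U$ independent of everything else. Larger $p$ is handled by appending independent standard normal coordinates to $X$, with zero coefficients.

A *scheme* consists of a positive definite $2\times2$ matrix $\Omega$ and pairs $(\lambda_j,a_j)\in[1,\kappa]\times\mathbb R^2$, $j\le J$. Its spectral measure is

$$F=\Omega\delta_0+\sum_ja_ja_j^T\delta_{\lambda_j}.$$

Given two schemes with the same $J$, the second marked by primes, define the $q\times q$ matrix

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_J,\lambda_1',\dots,\lambda_J',1,\dots,1).$$

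For an orthogonal matrix $O$ and $g\sim N(0,I_q)$, let $Z=O^T\Lambda^{1/2}g$. The two schemes generate, respectively,

$$(X,Y)^T=\sum_ja_jg_j+N(0,\Omega),\qquad (X,Y)^T=\sum_ja_j'g_{J+j}+N(0,\Omega'), \tag{A.3}$$

with noise independent of $g$. In the first model, $\beta=\Omega_{12}/\Omega_{11}$ and $Ev^2=\Omega_{11}$. Component $j$ belongs to $M_0$ exactly when $a_{j1}\neq0$, and to $M_*$ exactly when also $a_{j2}\ne\beta a_{j1}$. The second model is described in the same way.

Let $\mathsf P,\mathsf P'$ be the laws of the sample when one Haar-distributed $O$ is used for all $n$ observations.

**Lemma 10.** *Suppose that $D\ge1$, $F\equiv_{D-1}F'$ and $q\ge4(J+D)$. Suppose also that $\Omega,\Omega'\succeq C_0^{-1}I_2$ and, for all $j$,*

$$\|a_j\|+\|a_j'\|\le C_0,\qquad \|\Omega-\Omega'\|+\|a_j-a_j'\|+|\lambda_j-\lambda_j'|\le C_0\theta.$$

*Then, with $C$ depending only on $(C_0,J,D,\kappa)$,*

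$$\operatorname{TV}(\mathsf P,\mathsf P')\le C\theta\sqrt n\,(n/q)^{D/2}.$$

*Proof.* Let $g_1,\dots,g_q$ now denote independent $N(0,I_n)$ vectors, and put $S=\sum_j\Lambda_{jj}g_jg_j^T$. This is the Gram matrix of the observed covariates. Two $n\times q$ matrices with the same Gram matrix differ by a right orthogonal factor. So, given the $g_j$ and the noise, the law of the covariate matrix depends only on $S$. It is therefore enough to compare the laws of $(W,S)$, where $W$ is the $n\times2$ matrix of values of $(X,Y)$.

*Step 1: interpolation.* For $0\le h\le1$, put

$$W_h=\sqrt{1-h}\sum_{j\le J}g_ja_j^T+\sqrt h\sum_{j\le J}g_{J+j}a_j'^T+\sigma(N_1+N_2)+N_{3,h}.$$

Here $2\sigma^2=C_0^{-1}$, and $N_1,N_2$ are standard normal $n\times2$ matrices. The rows of $N_{3,h}$ are independent and normal with covariance $(1-h)\Omega+h\Omega'-2\sigma^2I_2$. The three noise matrices are independent of each other and of the $g_j$. The values $h=0,1$ give the two laws.

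For a real $n\times2$ matrix $\Xi$ and a purely imaginary symmetric $n\times n$ matrix $\Psi$, let

$$e_h=\exp\{i\operatorname{tr}(\Xi^TW_h)-\tfrac12\operatorname{tr}(\Psi S)\}.$$

Then $\varphi_h=Ee_h$ is the characteristic function of $(W_h,S)$. Put $G_\lambda=(I+\lambda\Psi)^{-1}$. For $g\sim N(0,I_n)$,

$$E\exp(i\xi^Tg-\tfrac12\lambda g^T\Psi g)=\det(I+\lambda\Psi)^{-1/2}\exp(-\tfrac12\xi^TG_\lambda\xi). \tag{A.4}$$

It follows that

$$\partial_h\varphi_h=-\tfrac12H\varphi_h,\qquad H=\int\operatorname{tr}\{\Xi^TG_\lambda\Xi\ d(F'-F)(\lambda)\}.$$

*Step 2: cancellation.* Put $R=I-G_1$. The matrices $R$ and $G_\lambda$ are symmetric and commute. Iterating the identity $G_\lambda=G_1+(1-\lambda)RG_\lambda$ gives

$$G_\lambda=\sum_{k<D}(1-\lambda)^kR^kG_1+(1-\lambda)^DR^DG_\lambda .$$

The sum over $k<D$ contributes nothing to $H$, because $F\equiv_{D-1}F'$. With $\xi_j=\Xi a_j$ and $\xi_j'=\Xi a_j'$, we obtain

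$$H=\operatorname{tr}\{\Xi^TR^D\Xi(\Omega'-\Omega)\}+\sum_j\big\{(1-\lambda_j')^D\xi_j'^TR^DG_{\lambda_j'}\xi_j'-(1-\lambda_j)^D\xi_j^TR^DG_{\lambda_j}\xi_j\big\}.$$

Suppress $j$, and write $G=G_\lambda$ and $G'=G_{\lambda'}$. Since $G'-G=(1-\lambda'/\lambda)(I-G)G'$,

$$\xi'^TR^DG'\xi'-\xi^TR^DG\xi=(\xi'-\xi)^TR^D(G'\xi'+G\xi)+(1-\lambda'/\lambda)(\xi-G\xi)^TR^DG'\xi' .$$

Also $|(1-\lambda')^D-(1-\lambda)^D|\le C\theta$. Thus $H$ is a linear combination of boundedly many terms $w^TR^Dw'$. The coefficients are real, are at most $C\theta$ in absolute value, and do not depend on $(\Xi,\Psi)$. If $\Xi_1,\Xi_2$ are the columns of $\Xi$, each pair $(w,w')$ has one of the forms

$$(\Xi_k,\Xi_l),\qquad(\Xi_k,G_{\lambda_j}\xi_j),\qquad(\Xi_k,G_{\lambda_j'}\xi_j'),\qquad(G_{\lambda_j}\xi_j,G_{\lambda'_j}\xi_j'). \tag{A.5}$$

*Step 3: inversion.* Choose $D$ disjoint sets of indices larger than $2J$, each of size $d=\lfloor(q-2J)/D\rfloor\ge q/(4D)$. Let $\Delta_l$ be the average of $I-g_jg_j^T$ over the $l$th set. These matrices are independent, and $E\Delta_l^2=(n+1)d^{-1}I$.

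The variable $e_h$ factorizes over the independent Gaussian vectors and matrices. By differentiating (A.4) in $\xi$, we find the effect of inserting an extra factor into $Ee_h$:

| Inserted factor | Resulting multiplier of $\varphi_h$ |
|---|---|
| column $k$ of $N_1$ or $N_2$ | $i\sigma\,\Xi_k$ |
| $g_j$, $j\le J$ | $i\sqrt{1-h}\,G_{\lambda_j}\xi_j$ |
| $g_{J+j}$, $j\le J$ | $i\sqrt h\,G_{\lambda_j'}\xi_j'$ |
| $\Delta_l$ | $R$ |

The two members of each pair in (A.5) can be produced by two independent standard normal vectors $\zeta,\zeta'$ from this table. These vectors are also independent of the $\Delta_l$. Hence, for $0<h<1$,

$$E(\zeta^T\Delta_1\cdots\Delta_D\zeta'\,e_h)=-b_h\,w^TR^Dw'\,\varphi_h,$$

where $b_h\ge c\sqrt{h(1-h)}$ is a deterministic number. Moreover,

$$E(\zeta^T\Delta_1\cdots\Delta_D\zeta')^2=E\|\Delta_1\cdots\Delta_D\|_F^2=n\{(n+1)/d\}^D.$$

Summing the terms gives $\partial_h\varphi_h=E(\psi_he_h)$, where the real random variable $\psi_h$ does not depend on $(\Xi,\Psi)$ and

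$$E|\psi_h|\le C\theta\{h(1-h)\}^{-1/2}\sqrt n\,(n/q)^{D/2}.$$

This bound is integrable in $h$. By uniqueness of Fourier transforms, the difference of the two laws is the signed measure $A\mapsto\int_0^1E[\psi_h1\{(W_h,S)\in A\}]\,dh$. The lemma follows. ∎

### A.3. Proof for Theorem 1

*Upper bound.* We prove more generally that, under $\mathcal P(s')$ with $s'\le s$,

$$\|b-\beta\|\le Cr_{D(j+s')}\{Q_j(b)+\mathcal E\}\qquad(b\in\mathcal B,\ 1\le j\le s). \tag{A.6}$$

Let $\chi$ attain the infimum in (5) to within $\eta>0$. By (3),

$$\Big\|A_k(\beta-b)+\int t^k\,d(\nu-\chi)\Big\|\le r_k\{Q_j(b)+\mathcal E+\eta\},\qquad k\le4s.$$

For $b\ne\beta$, put $e=(\beta-b)/\|\beta-b\|$ and

$$\mu=\frac{e^T\mu_Xe}{e^TA_0e},\qquad \chi'=\frac{e^T(\chi-\nu)}{\|\beta-b\|\,e^TA_0e}.$$

By (C3), $\mu$ is a probability measure with $\mu(\{0\})\ge\rho$, and $e^TA_0e\ge1$. Taking the inner product with $e$ gives

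$$\|\beta-b\|\,\Big|\int t^k\,d(\mu-\chi')\Big|\le r_k\{Q_j(b)+\mathcal E+\eta\}. \tag{A.7}$$

The measure $\chi'$ has at most $j+s'$ atoms, and $D(j+s')\le4s$. Applying Lemma 8 and letting $\eta\to0$ proves (A.6).

Since $Q_s(\widehat\beta)\le Q_s(\beta)\le\mathcal E$, the upper bound follows from (A.6), Lemma 9 and the boundedness of $\mathcal B$.

*Lower bound.* Let $0\le s'\le s$, $m=s+s'$ and $D=D(m)$, and assume that $\rho<\rho_{m,D-1}$. We construct mixtures $\mathsf P$ over $\mathcal P(s')$ and $\mathsf P'$ over $\mathcal P(s)$ such that

$$\beta=0\text{ under }\mathsf P,\qquad \beta=\theta\ge c\min(1,r_D)\text{ under }\mathsf P',\qquad \operatorname{TV}(\mathsf P,\mathsf P')\le\tfrac14. \tag{A.8}$$

The two average risks of any estimator then sum to at least $3\theta/4$. Taking $s'=s$ proves the theorem.

By (6), there are $\mu\equiv_{D-1}\chi$ with $\mu(\{0\})>\rho$, where $\chi$ has at most $m$ atoms. By Carathéodory's theorem, we may replace the part of $\mu$ on $[1,\kappa]$ by a finitely supported measure with the same moments through order $D-1$. Add to both measures the same small positive mass at each atom of $\chi$, and renormalize. We then have

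$$\mu=w_0\delta_0+\sum_{j\ge1}w_j\delta_{t_j},\qquad \chi=\sum_{j\ge1}\chi_j\delta_{t_j},\qquad w_j>0,\quad w_0>\rho .$$

Partition $\{j:\chi_j\ne0\}$ into sets $I$ and $I'$ of sizes at most $s'$ and $s$, respectively. Put

$$b_j=\frac{\chi_j1\{j\in I\}}{\sqrt{w_j}},\qquad b_j'=\sqrt{w_j}-\frac{\chi_j1\{j\in I'\}}{\sqrt{w_j}}.$$

For each $j\ge1$, each scheme has two components with eigenvalue $t_j$. Their loadings are $(\sqrt{w_j},\theta b_j)$ and $(0,\theta b_j')$ in the first scheme, and $(\sqrt{w_j},\theta b'_j)$ and $(0,\theta b_j)$ in the second. Let

$$\Omega=\begin{pmatrix}w_0&0\\0&1\end{pmatrix},\qquad\Omega'=\begin{pmatrix}w_0&\theta w_0\\\theta w_0&1\end{pmatrix}. \tag{A.9}$$

The coefficients $\beta$ are $0$ and $\theta$, and the confounding components correspond to $I$ and $I'$. The measure $F'-F$ has zero diagonal and off-diagonal entry $\theta(\mu-\chi)$, so $F\equiv_{D-1}F'$.

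In both models, $\operatorname{Var}X=1$, $Ev^2>\rho$ and $\operatorname{Var}Y=1+O(\theta^2)$. Whenever $\operatorname{Var}X\le2$ and $\operatorname{Var}Y\le3$, we have $\|\operatorname{Cov}V\|\le6\kappa$, so (C1) follows from normality and $L\ge108\kappa^2$. Thus (C1)–(C3) hold for small $\theta$.

If $q\ge\max\{n,4(J+D)\}$, take $\theta=c\min\{1,n^{-1/2}(q/n)^{D/2}\}$ with $c$ small. Lemma 10 gives (A.8).

Otherwise $r_D\le Cn^{-1/2}$. In that case let $X,Z,\varepsilon$ be independent and standard normal, and take $\theta=n^{-1/2}/2$. The set $M_0$ is empty, and the Kullback–Leibler divergence between the two sample laws is $1/8$. Pinsker's inequality gives (A.8). ∎

### A.4. Proof for Theorem 3

*Upper bound.* For $K\ge3s$, it follows from Theorem 1, since $D(2s)\le4s$. For $K<3s$, use (A.7) with $j=s$ and $b=\widehat\beta$. Since $M_*\subset M_0$, the nonzero atoms of $\mu$ and $\chi'$ occupy at most $K+s$ points $u_l$ in total. The polynomial $\omega(t)=\prod_l(1-t/u_l)$ has degree at most $K+s$ and bounded coefficients, and

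$$\int\omega\,d(\mu-\chi')=\mu(\{0\})\ge\rho.$$

Hence $\|\widehat\beta-\beta\|\le Cr_{K+s}\mathcal E$, and Lemma 9 applies.

*Lower bound.* The classes increase with $K$, so we may assume that $K\le3s$ and $D=K+s$. The previous construction lets $X$ load on the confounding components of both models. We now need $X$ to load on only $K$ components in each.

Apply (A.1) with $k=D-1$ on a closed subinterval of $(1,\kappa)$. There are $\lfloor D/2\rfloor\ge K-s$ odd indices. Keep $K-s$ of the odd terms on the left, move the others to the right, and normalize. After relabeling, this gives

$$\mu=w_0\delta_0+\sum_{i=1}^{K-s}w_i\delta_{t_i}\ \equiv_{D-1}\ \chi=\sum_{j=1}^{2s}\chi_j\delta_{u_j}.$$

All $w_i$ are positive, the points $t_i,u_j$ are distinct and interior to $[1,\kappa]$, and $u_1<\dots<u_{2s}$. If $K=s$, then $w_0=1$. If $\rho<\rho^*_{D-1}$, then $w_0>\rho$ once the subinterval is close enough to $[1,\kappa]$.

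Map the $2K+1$ parameters $(w_0,w_i,t_i,c_j)$ to the moments of orders $0,\dots,2K$ of

$$w_0\delta_0+\sum_iw_i\delta_{t_i}+\sum_jc_j\delta_{u_j}.$$

The Jacobian is invertible at $\mu$, where all $c_j=0$. Indeed, a polynomial of degree at most $2K$ that vanishes at $0$, at each $u_j$, and doubly at each $t_i$ is zero. The inverse function theorem gives a smooth curve $\mu^\eta$ through $\mu$, with parameters $(w_0^\eta,w_i^\eta,t_i^\eta,c_j^\eta)$, such that

$$\mu^\eta\equiv_{2K-1}\mu,\qquad \int t^{2K}\,d(\mu^\eta-\mu)=\eta.$$

Integrating the monic polynomial $\pi_j(t)=t\prod_i(t-t_i)^2\prod_{l\ne j}(t-u_l)$, which has degree $2K$, gives

$$c_j^\eta=\eta/\pi_j(u_j)+O(\eta^2).$$

The signs of $\pi_j(u_j)$ alternate. So, for small $\eta>0$, exactly $s$ of the $c_j^\eta$ are positive and $s$ are negative.

Take $\eta=C_2\theta^2$, write $c_j=c_j^\eta$, and put $b_j=\theta\chi_j\operatorname{sign}(c_j)/\sqrt{|c_j|}$. Fix $C_2$ so large that $\sum_jb_j^2\le1$ for all small $\theta$. Let $\Omega=\operatorname{diag}(w_0^\eta,1)$, and let $\Omega'$ be as in (A.9). The components, written as (eigenvalue; loading on $X$, loading on $Y$), are as follows.

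| Index | First scheme | Second scheme |
|---|---|---|
| $i\le K-s$ | $(t_i^\eta;\ \sqrt{w_i^\eta},\ 0)$ | $(t_i;\ \sqrt{w_i},\ \theta\sqrt{w_i})$ |
| $i\le K-s$ | $(t_i;\ 0,\ \theta\sqrt{w_i})$ | $(t_i;\ 0,\ 0)$ |
| $c_j>0$ | $(u_j;\ \sqrt{c_j},\ b_j)$ | $(u_j;\ 0,\ b_j)$ |
| $c_j<0$ | $(u_j;\ 0,\ b_j)$ | $(u_j;\ \sqrt{-c_j},\ b_j)$ |

The coefficients $\beta$ are $0$ and $\theta$. Each model has $|M_0|=K$ and $|M_*|\le s$, because the first two rows do not confound. Corresponding entries of the schemes differ by $O(\theta)$, and

$$F-F'=\begin{pmatrix}\mu^\eta-\mu&\theta(\chi-\mu)\\\theta(\chi-\mu)&0\end{pmatrix}.$$

Since $2K-1\ge D-1$, we have $F\equiv_{D-1}F'$.

In both models, $\operatorname{Var}X=1+\sum_{c_j<0}|c_j|=1+O(\theta^2)$ and $Ev^2=w_0+O(\theta^2)$. Also $\operatorname{Var}Y\le3$ for small $\theta$. So (C1)–(C3) hold for small $\theta$. Lemma 10, with the two cases at the end of Section A.3, gives mixtures over $\mathcal P(s,K)$ that satisfy (A.8). ∎

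### A.5. Proof for Theorem 5 and Remark 6

Under $\mathcal P(s)$ we have $Q_s(\beta)\le\mathcal E$, so coverage follows from Markov's inequality. Under $\mathcal P(s')$, inequality (A.6) gives

$$\operatorname{diam}\mathcal C\le Cr_{D(s+s')}(C_1/\alpha+\mathcal E),$$

where the empty set has diameter zero. Taking expectations and using $\mathcal C\subset\mathcal B$ proves the upper bound.

For the lower bound, the assumption on $\rho$ and the definition of $D$ give $\rho<\rho_{s+s',D-1}$, so (A.8) applies. Under $\mathsf P$, any valid confidence set contains both $0$ and $\theta$ with probability at least $1-2\alpha-1/4\ge1/4$. Its expected diameter under $\mathsf P$ is therefore at least $\theta/4$.

Finally, let $\widetilde\beta$ minimize $Q_{\widehat s}$ over $\mathcal B$. Under $\mathcal P(s')$, on the event $\mathcal E\le C_1/\alpha$, we have $\widehat s\le s'$ and $Q_{s'}(\widetilde\beta)\le Q_{\widehat s}(\widetilde\beta)\le C_1/\alpha$. Inequality (A.6) with $j=s'$ proves Remark 6. ∎
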